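\documentclass[11pt,letterpaper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Algorithm}{Algorithm}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\N}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Pz}{\mathcal{P}(z)}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\numberwithin{equation}{section}

\begin{document}

\title[Approximating the closest normal structured matrix]{Approximating the closest normal structured matrix within a constant factor by a randomly started Jacobi-type method}
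\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $A$ be a complex Hamiltonian, skew-Hamiltonian, per-Hermitian or perskew-Hermitian matrix of order $2n$. Begovi\'c Kova\v{c} proposed a Jacobi-type algorithm for approximating $A$ by a normal matrix of the same structure and proved that its accumulation points are stationary. We give a penalized variant, with a randomized starting matrix adapted to $A$, whose whole sequence of iterates converges to a stationary point for every $A$. The expected squared distance from $A$ to the resulting normal structured matrix is at most an absolute, though large, constant times the global minimum. No condition on the eigenvalues is needed. The start costs $O(n^3\log\log n)$ exact operations, if Schur and singular value decompositions are charged their usual cubic cost. We also show that imposing the structure increases the distance to normality by a factor of at most $\sqrt{10}$.
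\end{abstract}

\maketitle

\section{Introduction}

Let $\N$ be the set of normal matrices in $\C^{m\times m}$. For a class $\St$ of structured matrices and $A\in\St$ we consider the two distances
\begin{equation}\label{problem}
\nu(A)=\min_{X\in\N}\|A-X\|_F,\qquad \nu_\St(A)=\min_{X\in\N\cap\St}\|A-X\|_F.
\end{equation}
The first goes back to Causey, Gabriel and Ruhe, see~\cite{Higham,Ruhe}. Computing it amounts to maximizing $\|\diag(U^HAU)\|_F$ over unitary $U$. Recent local optimization methods can be found in~\cite{Bierly,GS} and in the survey~\cite{NP}. Our subject is the second distance.

Let $m=2n$, let $J=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$, and let $F=F_m$ be the matrix with ones on the antidiagonal and zeros elsewhere. Throughout, $\St$ is one of the following classes of complex matrices:
\begin{itemize}
\item Hamiltonian, $(JA)^H=JA$, or skew-Hamiltonian, $(JA)^H=-JA$;
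\item per-Hermitian, $(FA)^H=FA$, or perskew-Hermitian, $(FA)^H=-FA$.
\end{itemize}
Let $\G$ be the group of unitary matrices commuting with $J$ in the first two cases and with $F$ in the last two. These are the unitary symplectic and the unitary perplectic matrices. Similarity by $\G$ preserves $\St$.

Begovi\'c Kova\v{c}~\cite{B} approached the structured problem through
\begin{equation}\label{diagproblem}
\max_{Z\in\G}\|\diag(Z^HAZ)\|_F^2 .
\end{equation}
She designed a Jacobi-type algorithm for~\eqref{diagproblem} in which pivot pairs must pass a gradient test. Her main result~\cite[Theorem~4.1]{B} says that all its accumulation points are stationary. Three issues remain. The iterates are not shown to converge. A stationary point can be worse than the optimum by an unbounded factor (Example~\ref{ex2}). Finally, \eqref{diagproblem} is linked to~\eqref{problem} in~\cite{B} only under a condition on the eigenvalues, and without it even a global solution of~\eqref{diagproblem} can be far from solving~\eqref{problem} (Example~\ref{ex1}).

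Theorem~\ref{main} addresses all three. We enlarge the objective function so that it represents $\nu_\St$ exactly, replace the gradient test by an arbitrarily small penalty, and compute a random starting matrix from $A$. Then, for every $A\in\St$ and all cyclic pivot orders, the iterates converge to a stationary point, and the associated matrix $X_\infty\in\N\cap\St$ satisfies
\begin{equation}\label{introbound}
\E\|A-X_\infty\|_F^2\leq C\,\nu(A)^2\leq C\,\nu_\St(A)^2,
\end{equation}
where $C$ depends on neither $n$ nor $A$. For the original problem~\eqref{diagproblem} we likewise get convergence, and an expected squared off-norm at most $C$ times the least possible one. In the exact-arithmetic model of Section~\ref{sec:start}, the start costs as much as $O(\log\log n)$ Jacobi cycles. The bound comes from the start and is retained by the iteration. Our proof gives a very large $C$, and we make no claim about practical efficiency.

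Several parts of the argument have precedents. The canonical forms of normal structured matrices are due to Begovi\'c Kova\v{c}, Fa{\ss}bender and Saltenberger~\cite{BFS}. Penalized rotations, and their analysis by the {\L}ojasiewicz inequality, come from the work of Li, Usevich and Comon~\cite{LUC} on the orthogonal group. For gradient-based rotations on the unitary group, convergence to a single point is proved in~\cite{ULC} under a regularity assumption. These results do not compare the limit with the global optimum. L\'aszl\'o~\cite{Laszlo} showed that the Schur form approximates the unstructured distance within the factor $\sqrt m$. We know of no published guarantee of this kind for the four structured problems. In the operator norm, Herrera~\cite{Herrera} studied, by other methods, how to pass from a nearby normal matrix to one with symmetries. Regularizing a spectrum by Gaussian noise is an idea we take from \'Sniady~\cite{Sniady}, see also~\cite{BKMS}. Our noise has a covariance adapted to the current residual.

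Section~\ref{sec:structure} contains the results that depend on the structure, including $\nu_\St\leq\sqrt{10}\,\nu$. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:cvg}. Section~\ref{sec:ex} gives two examples.

\section{Structured approximation without eigenvalue conditions}\label{sec:structure}

Multiplication by $\imath$ interchanges the two classes defined by $J$, and also the two defined by $F$. Define a unitary matrix $P$ by $Pe_j=e_j$ and $Pe_{m+1-j}=\imath Je_j$ for $j\leq n$. Then $P^H(\imath J)P=F$. So similarity by $P$ takes skew-Hamiltonian matrices to per-Hermitian ones, and unitary symplectic matrices to unitary perplectic ones. It preserves normality and norms, and it only permutes diagonal entries. Therefore \emph{we assume from now on that $\St$ is the per-Hermitian class}. All definitions and results are carried to the other classes by these maps.

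Write $j'=m+1-j$. A unitary $Z$ with columns $z_j$ lies in $\G$ exactly when $Fz_j=z_{j'}$ for all $j$. We denote the spectral and trace norms by $\|\cdot\|$ and $\|\cdot\|_1$, the decreasingly ordered singular values by $\sigma_j$, and $(B^HB)^{1/2}$ by $|B|$. Put
$$u(B)=\sum_j|\lambda_j(B)|^2,\qquad \dep(B)^2=\|B\|_F^2-u(B).$$
Thus $\dep(B)$, Henrici's departure from normality, is the Frobenius norm of the strictly triangular part of any Schur form of $B$.

\subsection{The dual problem}

For $\Lambda\subseteq\{1,\dots,n\}$ define $\pi_\Lambda(B)$ as follows. For each $j\leq n$, replace the $2\times2$ principal submatrix of $B$ on the indices $j,j'$ by its Hermitian part if $j\in\Lambda$, and by its diagonal if $j\notin\Lambda$. Set all other entries to zero. Then $\pi_\Lambda$ is a real-linear orthogonal projector, and it maps $\St$ into $\N\cap\St$. For $Z\in\G$ let
$$f_\Lambda(Z)=\|\pi_\Lambda(Z^HAZ)\|_F^2,\qquad X_\Lambda(Z)=Z\pi_\Lambda(Z^HAZ)Z^H\in\N\cap\St,$$
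so that
\begin{equation}\label{pyth}
\|A-X_\Lambda(Z)\|_F^2=\|A\|_F^2-f_\Lambda(Z).
\end{equation}
The function in~\eqref{diagproblem} is $f_\emptyset$. The next lemma rests on a partial Hamiltonian Schur form. For normal $B$ it reduces to the canonical form in~\cite{BFS}.

\begin{Lemma}\label{schur}
For every $B\in\St$ one can construct $Z\in\G$ and $\Lambda$ such that
$$\|Z^HBZ-\pi_\Lambda(Z^HBZ)\|_F\leq\dep(B).$$
\end{Lemma}

\begin{proof}
An ordered Schur form gives $BV=VT$, where $V$ has $k$ orthonormal columns, $T$ is upper triangular, and the eigenvalues of $T$ are all those of $B$ in the open upper half-plane. Since $FB=B^HF$, we have $(V^HFV)T=T^H(V^HFV)$. The spectra of $T$ and $T^H$ are disjoint, so $V^HFV=0$. Also $(FV)^HB=T^H(FV)^H$.

The orthogonal complement of the columns of $V$ and $FV$ is invariant under $F$, and $F$ has trace zero on it. The compression $B_0$ of $B$ to this space satisfies $FB_0F=B_0^H$, so its Hermitian part commutes with $F$. Choose an orthonormal eigenbasis $p_j,q_j$, $k<j\leq n$, of this Hermitian part, with $Fp_j=p_j$ and $Fq_j=-q_j$. Let $z_1,\dots,z_k$ be the columns of $V$, let $z_j=(p_j+q_j)/\sqrt2$ for $k<j\leq n$, and let $z_{j'}=Fz_j$. Then $Z\in\G$ and
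$$Z^HBZ=\begin{bmatrix}T&*&*\\0&B_0&*\\0&0&F_kT^HF_k\end{bmatrix}.$$
Let $a$ be the Frobenius norm of the off-diagonal entries outside $B_0$. Then $\dep(B)^2=a^2+\dep(B_0)^2$.

The spectrum of $B_0$ is closed under conjugation and misses the upper half-plane, so it is real. By the Schur form, the skew-Hermitian part of $B_0$ has squared norm $\dep(B_0)^2/2$. For $\Lambda=\{k+1,\dots,n\}$ the square of the left-hand side in the lemma is therefore $a^2+\dep(B_0)^2/2$.
\end{proof}

\begin{Theorem}\label{dual}
For every $A\in\St$ we have $\nu_\St(A)^2=\|A\|_F^2-\max_{Z\in\G}\max_\Lambda f_\Lambda(Z)$. The closest matrices to $A$ in $\N\cap\St$ are exactly the matrices $X_\Lambda(Z)$ with $(Z,\Lambda)$ maximizing.
\end{Theorem}

\begin{proof}
If $X\in\N\cap\St$, Lemma~\ref{schur} gives $Z$ and $\Lambda$ with $Z^HXZ$ in the range of $\pi_\Lambda$. Hence $\|A-X\|_F\geq\|A-X_\Lambda(Z)\|_F$, with equality only for $X=X_\Lambda(Z)$. Now use~\eqref{pyth}.
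\end{proof}

\subsection{Restoring the structure}

We use two facts from potential theory. Below, $dz$ is area measure. For $|\lambda|\leq R$, the integral of $\log|\lambda-z|$ over $|z|\leq R$ is $\pi|\lambda|^2/2$ plus a function of $R$. So, for $R\geq\|B\|$,
\begin{equation}\label{potential}
u(B)=\frac2\pi\int_{|z|\leq R}\log|\det(B-z)|\,dz-c(m,R).
\end{equation}
In particular, $u(B(\zeta))$ is subharmonic whenever $B(\zeta)$ is holomorphic.

Next, let $\omega(t)=1/(2\cosh(\pi t/2))$. This probability density has second moment $1$, and $\omega/2$ is the density of harmonic measure on either side of a strip of width $2$, seen from its center. Thus
\begin{equation}\label{strip}
g(0)\leq\frac12\int_{\mathbb R}\big(g(1+\imath t)+g(-1+\imath t)\big)\,\omega(t)\,dt
\end{equation}
for every continuous subharmonic $g$ that is bounded above on $|\re\zeta|\leq1$.

\begin{Theorem}\label{restore}
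Let $A\in\St$ and let $N$ be any normal matrix. Put $N_1=(N+FN^HF)/2$ and $N_2=(N-FN^HF)/(2\imath)$. Draw $t$ with density $\omega$, and let $(Z,\Lambda)$ be given by Lemma~\ref{schur} for $B=N_1+tN_2\in\St$. Then
$$\E\|A-X_\Lambda(Z)\|_F^2\leq10\,\|A-N\|_F^2 .$$
In particular, $\nu(A)\leq\nu_\St(A)\leq\sqrt{10}\,\nu(A)$.
\end{Theorem}

\begin{proof}
We have $N=N_1+\imath N_2$ with $N_1,N_2\in\St$. The real subspaces $\St$ and $\imath\St$ are orthogonal. So $\|A-N\|_F^2=a^2+b^2$, where $a=\|A-N_1\|_F$ and $b=\|N_2\|_F$. The function
$$h(\zeta)=\dep(N_1+\zeta N_2)^2-2b^2(\im\zeta-1)^2$$
is a harmonic polynomial minus $u(N_1+\zeta N_2)$. It is thus superharmonic. On the strip $0\leq\im\zeta\leq2$ it is at least $-2b^2$, and $h(\imath)=0$. Applying~\eqref{strip} to $-h$ on this strip gives
$$0\geq\tfrac12\big(\E\dep(B)^2-2b^2\big)-b^2,\qquad\text{that is,}\qquad \E\dep(B)^2\leq4b^2 .$$
Since $\pi_\Lambda$ is an orthogonal projector,
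$$\|A-X_\Lambda(Z)\|_F\leq\|A-B\|_F+\dep(B)\leq a+|t|b+\dep(B).$$
By Minkowski's inequality, the root mean square of the right-hand side is at most $a+3b\leq\sqrt{10(a^2+b^2)}$.
\end{proof}

\subsection{Pairing the real eigenvalues}

Problem~\eqref{diagproblem} allows only $\Lambda=\emptyset$, and its optimal off-norm is not bounded by any multiple of $\nu(A)$. It needs one more step, which is a linear assignment problem. The proof adapts the doubly stochastic argument of Hoffman and Wielandt~\cite{HW}. Let $\mathcal D$ be the set of matrices $ZDZ^H$ with $Z\in\G$ and $D\in\St$ diagonal.

\begin{Theorem}\label{pair}
Given $X=X_\Lambda(Z)$, one assignment problem of order $n$ yields $\widetilde Z\in\G$ with
$$\|A-X_\emptyset(\widetilde Z)\|_F\leq3\|A-X\|_F+2\min_{X'\in\mathcal D}\|A-X'\|_F .$$
\end{Theorem}

\begin{proof}
Write $X=S+\imath T$ with $S,T$ Hermitian, and put $p_j,q_j=(z_j\pm z_{j'})/\sqrt2$. Then $Fp_j=p_j$, $Fq_j=-q_j$, and
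$$Sp_j=a_jp_j,\qquad Sq_j=b_jq_j,\qquad Tp_j=y_jq_j,\qquad Tq_j=y_jp_j$$
with real $a_j,b_j,y_j$. Changing the sign of $q_j$ if necessary, assume $y_j\geq0$. Let
$$c_{jj}=\tfrac12(a_j-b_j)^2,\qquad c_{jk}=\tfrac12(a_j-b_k)^2+y_j^2+y_k^2\quad(j\neq k).$$
Take a permutation $\varpi$ minimizing $c=\sum_jc_{j\varpi(j)}$, and let columns $j,j'$ of $\widetilde Z$ be $(p_j\pm q_{\varpi(j)})/\sqrt2$. Then $\widetilde Z\in\G$. The off-diagonal parts of $\widetilde Z^HS\widetilde Z$ and $\widetilde Z^HT\widetilde Z$ have squared norms $\frac12\sum_j(a_j-b_{\varpi(j)})^2$ and $2\sum_{\varpi(j)\neq j}y_j^2$, whose sum is $c$. Hence
$$\|A-X_\emptyset(\widetilde Z)\|_F\leq\|A-X\|_F+\sqrt c .$$
It suffices to prove that $c\leq4\|X-X'\|_F^2$ for all $X'\in\mathcal D$.

Write $X'=Z'\diag(d_j)Z'^H=S'+\imath T'$. Choose signs $s_j=-s_{j'}$ with $s_j\im d_j\geq0$, and let $W=Z'\diag(s_j)Z'^H$. This Hermitian unitary matrix satisfies $WF=-FW$, $WS'=S'W$ and $W|T'|=T'$. By the first relation, the numbers $w_{jk}=p_j^HWq_k$ form a unitary matrix. The other two give
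\begin{align*}
2\sum_{j,k}|w_{jk}|^2(a_j-b_k)^2&=\|SW-WS\|_F^2\leq4\|S-S'\|_F^2,\\
\sum_{j\neq k}|w_{jk}|^2(y_j^2+y_k^2)&\leq\big\|W|T|-T\big\|_F^2\leq4\|T-T'\|_F^2 .
\end{align*}
Here we used $\||T|-|T'|\|_F\leq\|T-T'\|_F$, which holds entry by entry between eigenbases of $T$ and $T'$. So $\sum|w_{jk}|^2c_{jk}\leq4\|X-X'\|_F^2$. By Birkhoff's theorem, the doubly stochastic matrix $(|w_{jk}|^2)$ is an average of permutation matrices. The last sum is therefore at least $c$.
\end{proof}

\section{The Jacobi-type algorithm}\label{sec:alg}

We treat two objective functions together:
$$f=\max_\Lambda f_\Lambda\quad\text{(the \emph{general case})},\qquad f=f_\emptyset\quad\text{(the \emph{diagonal case})}.$$
In the diagonal case $\Lambda$ is always empty. Put $\off(Z)^2=\|A\|_F^2-f(Z)$. The minimum of $\off$ is $\nu_\St(A)$ in the general case and the distance from $A$ to $\mathcal D$ in the diagonal case.

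\subsection{Rotations}

We use the rotations of~\cite{B}. There are $n^2$ pivot pairs $(j,k)$, $j<k\leq j'$. For $k<j'$, the rotation $R(j,k,\phi,\alpha)$ acts as
$$\begin{bmatrix}\cos\phi&-e^{\imath\alpha}\sin\phi\\ e^{-\imath\alpha}\sin\phi&\cos\phi\end{bmatrix}$$
on each of the ordered coordinate pairs $(j,k)$ and $(j',k')$, and as the identity elsewhere. One may admit all $\alpha$, or only $\alpha\in\{0,\pi/2\}$; the results hold for both choices. For $k=j'$ there is a single such block, with $\alpha=\pi/2$.

Each rotation lies in $\G$ and equals $e^{\phi K}$ for a generator $K=K(j,k,\alpha)$. The Lie algebra of $\G$ consists of the skew-Hermitian $K$ with $K_{j'k'}=K_{jk}$. It is spanned by the generators with $\alpha\in\{0,\pi/2\}$ and the matrices $\imath(e_je_j^H+e_{j'}e_{j'}^H)$. Every $f_\Lambda$ is invariant under right multiplication by exponentials of the latter.

\subsection{The iteration}

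\begin{Algorithm}[Penalized Jacobi method]\label{jacobi}
The input is $A\in\St$, $Z=Z_0\in\G$ and $\delta>0$. Repeat the following cycle.
\begin{enumerate}
\item Among the rotations for all pivot pairs, take $R$ maximizing $f(ZR)-\delta\|R-I\|_F^2$. Replace $Z$ by $ZR$. Choose $\Lambda$ with $f_\Lambda(Z)=f(Z)$.
\item Visit every pivot pair once, in any order. Among the rotations for that pair, take $R$ maximizing $f_\Lambda(ZR)-\delta\|R-I\|_F^2$, and replace $Z$ by $ZR$.
\end{enumerate}
The successive values of $Z$ are denoted by $Z_0,Z_1,Z_2,\dots$
\end{Algorithm}

Step (1) is there because $f$ need not be smooth. The maximum over $\Lambda$ is taken separately for each $j\leq n$, so $f$ is a sum of $n$ terms. A rotation changes at most two of them, and these depend only on a principal submatrix of $Z^HAZ$ of order at most four. For fixed $\alpha$ one has to maximize at most four trigonometric polynomials in $\phi$ of degree at most four. A cycle thus consists of $O(n^2)$ problems of bounded size and $O(n^3)$ operations for updating $Z$ and $Z^HAZ$.

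\subsection{The choice of the starting matrix}\label{sec:start}

For a Schur decomposition $B=UTU^H$, call $U\diag(T)U^H$ a \emph{normal part} of $B$. Its distance from $B$ is $\dep(B)$. We shall improve a normal approximation $X$ of $A$ by taking a normal part of $A+G$, for the following Gaussian matrix $G$.

Let $E=A-X$, $r=\|E\|_F>0$ and $\ell_0=r/\sqrt m$. A \emph{square of level $k\geq0$} is a half-open cell $Q$ of the grid $2^k\ell_0(\mathbb Z+\imath\mathbb Z)$. Its side is $\ell_Q=2^k\ell_0$, and $P_Q$ is the spectral projector of $X$ for $Q$. We write $d=d(Q,Q')$ for the absolute difference of the levels of two squares. For $\tau>0$ and a matrix with singular value decomposition $M=\sum\sigma_jv_jw_j^H$, set
$$B_Q(M,\tau)=P_Q\sum_{\sigma_j>\tau\ell_Q}\Big(\frac{\sigma_j}{\tau\ell_Q}\Big)^{3/2}\big(v_jv_j^H+w_jw_j^H\big)P_Q .$$

Fix $\tau_0=10^{-5}$ and abbreviate $B_Q=B_Q(E,\tau_0)$. If $Q$ has level $0$, let $W_Q$ be the range of $P_Q$. Otherwise let $W_Q$ be spanned by the eigenvectors of $B_Q$ with eigenvalues greater than $1$. Let the columns of $V_Q$ be an orthonormal basis of $W_Q$, and put $\mu_Q=\dim W_Q+\tr B_Q$. An ordered pair $(Q,Q')$, possibly with $Q=Q'$, is \emph{linked} if $W_Q$ and $W_{Q'}$ are nonzero and $\dist(Q,Q')\leq22\max(\ell_Q,\ell_{Q'})$. For $0<\varepsilon\leq1$ define
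\begin{equation}\label{noise}
G=\varepsilon\sum_{(Q,Q')\text{ linked}}2^{-d}\,\frac{(\ell_Q\ell_{Q'})^{1/2}}{(\mu_Q\mu_{Q'})^{1/4}}\;V_Q\,\Xi_{QQ'}V_{Q'}^H .
\end{equation}
All entries of the matrices $\Xi_{QQ'}$ are independent standard complex Gaussian variables.

\begin{Algorithm}[Starting matrix]\label{start}
The input is $A\in\St$.
\begin{enumerate}
\item Let $X$ be a normal part of $A$, and let $h=m$.
\item While $h>2$ and $X\neq A$, do the following. Draw $G$ from~\eqref{noise} with $\varepsilon=h^{-1/7}$. Take a normal part $X^+$ of $A+G$, and replace $X$ by $X^+$ if it is closer to $A$. Replace $h$ by $h^{27/28}$.
\item Apply Theorem~\ref{restore} with $N=X$ to obtain $(Z,\Lambda)$.
\item In the general case return $Z_0=Z$. In the diagonal case return $Z_0=\widetilde Z$ from Theorem~\ref{pair}.
\end{enumerate}
\end{Algorithm}

Nonunique choices are made by any fixed measurable rule. We count exact operations. Real powers, integer parts and scalar random samples have unit cost. An ordered Schur decomposition costs $O(m^3)$, and a thin singular value decomposition of a $p\times q$ matrix costs $O(pq\min(p,q))$.

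\section{Convergence and quality of the limit}\label{sec:cvg}

\begin{Theorem}\label{main}
There is an absolute constant $C$ with the following property. Let $A$ be any matrix of order $2n$ in one of the four classes, and let $\delta>0$. Run Algorithm~\ref{jacobi} in the general or the diagonal case, with any pivot orders and any choice of maximizers.
\begin{itemize}
\item[(i)] For every $Z_0\in\G$ we have $\sum_k\|Z_{k+1}-Z_k\|_F<\infty$. At the limit $Z_\infty$ the function $f$ is differentiable, $\grad f(Z_\infty)=0$, and $\off(Z_\infty)\leq\off(Z_0)$.
\item[(ii)] If $Z_0$ comes from Algorithm~\ref{start}, then
$$\E\off(Z_\infty)^2\leq\E\off(Z_0)^2\leq C\min_{Z\in\G}\off(Z)^2 .$$
In the general case, $X_\infty=X_\Lambda(Z_\infty)\in\N\cap\St$, with $\Lambda$ maximizing at $Z_\infty$, satisfies~\eqref{introbound}.
\item[(iii)] Algorithm~\ref{start} takes $O(n^3\log\log n)$ operations in the model above.
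\end{itemize}
\end{Theorem}

Besides Section~\ref{sec:structure}, the proof needs an estimate for one pass through the loop of Algorithm~\ref{start}. We write $\nu=\nu(A)$, and $C$ denotes absolute constants that may change from line to line.

\begin{Proposition}\label{step}
Let $X$ be normal, $r=\|A-X\|_F>0$ and $0<\varepsilon\leq1$. If $X^+$ is a normal part of $A+G$, with $G$ from~\eqref{noise}, then
$$\E\min\big(r,\|A-X^+\|_F\big)^2\leq C\big(\sqrt\varepsilon\,r^2+\varepsilon^{-6}\nu^2\big).$$
\end{Proposition}

The idea is as follows. A random perturbation in the unknown direction of a closest normal matrix would make the departure from normality small. Using~\eqref{potential}, we compare that perturbation with $G$ separately at each point $z$. This takes four lemmas.

The proposition is trivial for $\varepsilon>10^{-3}$, and it is invariant under scaling. Until its proof is complete we therefore assume and denote
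$$r=1,\qquad\varepsilon\leq10^{-3},\qquad\rho=\sqrt\varepsilon,\qquad\tau=\varepsilon^3,\qquad\beta=\sqrt\varepsilon+\varepsilon^{-6}\nu^2 .$$
Then $\nu\leq1$, $\rho\leq1/16$, $\tau\leq\tau_0$ and $4\cdot10^4\tau\leq\rho$. Fix a closest normal matrix $N$ to $A$, and put $\Delta=A-N$.

\begin{Lemma}\label{local}
For any matrix $M$ and any $t>0$, the matrices $H_Q=B_Q(M,t)$ satisfy
\begin{gather}
\sum_Q\ell_Q^2\tr H_Q\leq7t^{-2}\|M\|_F^2,\label{local1}\\
\big\|(I+H_Q)^{-1/2}P_QMP_{Q'}(I+H_{Q'})^{-1/2}\big\|\leq t\,2^{-d/4}(\ell_Q\ell_{Q'})^{1/2}.\label{local2}
\end{gather}
Moreover, $\sum_Q\ell_Q^2\mu_Q\leq C$ and $\E\|G\|_F^2\leq C\varepsilon^2$.
\end{Lemma}

\begin{proof}
The projectors of one level sum to $I$. So the sum in~\eqref{local1} equals $2\sum_j(\sigma_j/t)^{3/2}\sum_{\ell<\sigma_j/t}\ell^{1/2}$, where $\ell$ runs over the possible sides. Summing the geometric series gives~\eqref{local1}.

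For $x$ in the range of $P_Q$ we have $x^H|M|^{3/2}x\leq(t\ell_Q)^{3/2}x^H(I+H_Q)x$. By H\"older's inequality, $x^H|M|^{1/2}x\leq(x^H|M|^{3/2}x)^{1/3}(x^Hx)^{2/3}$. Hence
$$\big\||M|^sx\big\|\leq(t\ell_Q)^s\|(I+H_Q)^{1/2}x\|,\qquad s\in\{1/4,3/4\},$$
and the same holds for $M^H$. Write $M=|M^H|^sU|M|^{1-s}$ with $U$ unitary, and put the exponent $3/4$ on the side of the smaller square. This gives~\eqref{local2}.

Above level $0$ we have $\dim W_Q\leq\tr B_Q$. Thus $\sum\ell_Q^2\mu_Q\leq m\ell_0^2+14\tau_0^{-2}\leq C$. If $\ell_Q\leq\ell_{Q'}$, each of the pairs $(Q,Q')$ and $(Q',Q)$ contributes to $\E\|G\|_F^2$ at most
$$\varepsilon^24^{-d}\ell_Q\ell_{Q'}\sqrt{\mu_Q\mu_{Q'}}\leq\varepsilon^2\big(2^{-d}\ell_Q^2\mu_Q+8^{-d}\ell_{Q'}^2\mu_{Q'}\big).$$
A square is linked to at most $C$ squares lying $d$ levels higher and to at most $C4^d$ squares lying $d$ levels lower. Summation gives the last claim.
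\end{proof}

To each $z\in\C$ we attach a partition of Whitney type. Call $Q$ \emph{distant} if $\dist(z,Q)\geq4\ell_Q$; its subsquares are then distant too. Let $\Pz$ consist of the maximal distant squares and the nondistant squares of level $0$. It is a partition of the plane. The parent of $Q\in\Pz$ is not distant, so
\begin{equation}\label{whitney}
\ell_Q-\ell_0\leq|x-z|\leq11\ell_Q\qquad(x\in Q\in\Pz).
\end{equation}
Consequently, any two squares of $\Pz$ with nonzero spaces $W_Q$ are linked, and a fixed $Q$ belongs to $\Pz$ for a set of $z$ of area at most $400\ell_Q^2$. Also, $\Pz$ has at most $400$ squares of each level, whence
\begin{equation}\label{sums}
\sum_{Q'\in\Pz}2^{-d(Q,Q')/8}\leq10^4,\qquad\sum_{Q'\in\Pz}2^{-d(Q,Q')/64}\leq C .
\end{equation}
With all sums taken over $Q\in\Pz$, define
$$L_z=\sum\ell_QP_Q,\qquad D_z=\Big(I+\sum B_Q(\Delta,\tau)\Big)^{1/2},\qquad\mu(z)=\sum\mu_Q .$$
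For a matrix $Y$ put $\widehat Y=L_z^{-1/2}YL_z^{-1/2}$. Its \emph{blocks} are the matrices $P_Q\widehat YP_{Q'}$ with $Q,Q'\in\Pz$. The matrix $D_z$ is block diagonal and commutes with $L_z$. Lemma~\ref{local} gives
\begin{equation}\label{integrals}
\int\mu(z)\,dz\leq C,\qquad\int\log\det D_z\,dz\leq C\tau^{-2}\nu^2\leq C\beta,
\end{equation}
and, together with~\eqref{sums},
\begin{equation}\label{delta}
\widehat\Delta=D_z\Delta_z^\circ D_z,\qquad\|P_Q\Delta_z^\circ P_{Q'}\|\leq\tau2^{-d/4},\qquad\|\Delta_z^\circ\|\leq10^4\tau\leq\rho/4 .
\end{equation}

Let $\langle\cdot\rangle_\xi$ denote the mean over the unit circle. For invertible $T$ define
$$\gamma(T,Y)=\big\langle\log|\det(T+\xi Y)|\big\rangle_\xi-\log|\det T|=\sum_j\log^+|\lambda_j(T^{-1}Y)| ;$$
the second equality is Jensen's formula. This function is nonnegative, continuous in $Y$, and subharmonic along holomorphic families $Y(\zeta)$. If $Y$ is Gaussian and \emph{circular}, meaning that $\xi Y$ has the same law for all $|\xi|=1$, then $\E\gamma(T,Y)=\E\log|\det(T+Y)|-\log|\det T|$. In particular, adding an independent circular Gaussian matrix never decreases an expected log-determinant.

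For a measurable family $Y=(Y_z)_{z\in\C}$ set
$$\Phi(Y)=\dep(A)^2-\frac2\pi\int_\C\gamma(A-z,Y_z)\,dz .$$
We ignore the finitely many $z$ in the spectra of $A$ and $N$. For a constant family, \eqref{potential} gives
\begin{equation}\label{constant}
\Phi(Y)=\|A\|_F^2-\langle u(A+\xi Y)\rangle_\xi=\langle\dep(A+\xi Y)^2\rangle_\xi-\|Y\|_F^2 .
\end{equation}
We also use the Weyl--Horn inequalities~\cite{Bhatia}: if $t\mapsto\varphi(e^t)$ is convex and nondecreasing, then $\sum_j\varphi(|\lambda_j(M_1\cdots M_k)|)\leq\sum_j\varphi(\sigma_j(M_1)\cdots\sigma_j(M_k))$.

\begin{Lemma}\label{bounds}
We have $\Phi(2\Delta)\leq5\nu^2$. If $\widehat Y_z=D_z^2(Y_z'+Y_z'')D_z^2$ with $\|Y_z'\|\leq\rho/2$ for all $z$, then
$$\Phi(Y)\geq-C\beta-C\rho^{-2}\int\|Y_z''\|_F^2\,dz .$$
\end{Lemma}

\begin{proof}
Let $p(\eta)$ be the Poisson kernel of the unit disc at the point $1/2$, so that $1/3\leq p\leq3$. The function $\dep(A-\zeta\Delta)^2-|\zeta|^2\nu^2$ is superharmonic and equals $-\nu^2$ at $\zeta=1$. Hence
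$$-\nu^2\geq\big\langle p(\eta)\dep(A-2\eta\Delta)^2\big\rangle_\eta-4\nu^2 .$$
So $\langle\dep(A-2\eta\Delta)^2\rangle_\eta\leq9\nu^2$, and~\eqref{constant} gives the first claim. We prove the second in three steps.

\emph{Step 1: comparing $X$ with $N$.} Let $x_j$ and $y_k$ be the eigenvalues of $X$ and $N$, and let $(U_{jk})$ be the unitary transition matrix between orthonormal eigenbases. Put $a_j=|x_j-z|+\ell_0$ and $b_k=|y_k-z|$. Between these bases, $(|X-z|+\ell_0)^{1/2}|N-z|^{-1/2}$ has entries $U_{jk}\sqrt{a_j/b_k}$. The function
$$\min\big(\sqrt{a/b},\,4\sqrt{b/a}\big)=2e^{-|\log a-\log4b|/2}$$
is twice the average of $a^{\imath t}(4b)^{-\imath t}$ over a Cauchy distributed $t$. Multiplying $U$ entrywise by it therefore gives a matrix of norm at most $2$. The remainder $\Theta_z$ has nonzero entries only where $a_j>4b_k$, and they are bounded by $|U_{jk}|\sqrt{a_j/b_k}$.

Put $h_{jk}=|x_j-y_k|+\ell_0$. Since $a_j\leq h_{jk}+b_k$, the inequality $a_j>4b_k$ forces $b_k<h_{jk}/3$ and $a_j<4h_{jk}/3$. Integration in polar coordinates about $y_k$ gives
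$$\int\|\Theta_z\|_F^2\,dz\leq\pi\sum_{j,k}|U_{jk}|^2h_{jk}^2\leq2\pi\big(\|X-N\|_F^2+m\ell_0^2\big)\leq10\pi .$$
By~\eqref{whitney}, $L_z\preceq|X-z|+\ell_0$. Thus $K_z=L_z^{1/2}|N-z|^{-1/2}$ satisfies $\sigma_j(K_z)\leq2+\sigma_j(\Theta_z)$.

\emph{Step 2: perturbing $N$.} For $|\eta|=1$ let $V=2\eta\Delta+Y_z$. By~\eqref{delta}, $\widehat V=D_z^2(V'+Y_z'')D_z^2$ with $\|V'\|\leq\rho$. Hence $\sigma_j(V'+Y_z'')\leq2\rho\max(1,\sigma_j(Y_z'')/\rho)$. Since $N$ is normal, $(N-z)^{-1}V$ is similar to a unitary matrix times $K_z^H\widehat VK_z$. Furthermore,
$$\log^+\big(2\rho\,\sigma_j(K_z)^2\big)\leq\log^+\big(16\rho+4\rho\,\sigma_j(\Theta_z)^2\big)\leq4\rho\,\sigma_j(\Theta_z)^2 .$$
The Weyl--Horn inequalities and $\log^+x\leq x^2$ now yield
\begin{equation}\label{gainN}
\gamma(N-z,2\eta\Delta+Y_z)\leq4\log\det D_z+4\rho\|\Theta_z\|_F^2+\rho^{-2}\|Y_z''\|_F^2=:e(z).
\end{equation}

\emph{Step 3: passing to $A$.} For fixed $z$, the functions
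$$g(\zeta)=\big\langle\log|\det(N-z+\zeta\Delta+\xi Y_z)|\big\rangle_\xi,\qquad g_0(\zeta)=\log|\det(N-z+\zeta\Delta)|$$
are subharmonic, and $g\geq g_0$. Using $p\leq3$ and $\langle g_0(2\eta)\rangle_\eta\geq g_0(0)$, we get
$$g(1)\leq\langle p(\eta)g(2\eta)\rangle_\eta\leq\langle p(\eta)g_0(2\eta)\rangle_\eta+3\big(\langle g(2\eta)\rangle_\eta-g_0(0)\big).$$
The last bracket is the mean over $\eta$ of the left-hand side of~\eqref{gainN}. Also $g(1)=\log|\det(A-z)|+\gamma(A-z,Y_z)$. Integrate over $|z|\leq R$, apply~\eqref{potential}, and let $R\to\infty$. This gives
$$\|A\|_F^2-\Phi(Y)\leq\langle p(\eta)\,u(N+2\eta\Delta)\rangle_\eta+\frac6\pi\int e(z)\,dz .$$
The first term on the right is at most $\langle p(\eta)\|N+2\eta\Delta\|_F^2\rangle_\eta=\|A\|_F^2+3\nu^2$. Step~1 and~\eqref{integrals} bound the second as required.
\end{proof}

The next lemma replaces a fixed block by a Gaussian one.

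\begin{Lemma}\label{gauss}
Let $T$ be square, and let $V,V'$ have $p$ and $q$ orthonormal columns. Let $Y\in\C^{p\times q}$, and let $\Xi$ be a standard complex Gaussian $p\times q$ matrix. For all $s,t>0$,
$$\log|\det(T+VYV'^H)|\leq\E\log|\det(T+sV\Xi V'^H)|+\frac t2+\frac{2\|Y\|_1}{s\sqrt t}.$$
\end{Lemma}

\begin{proof}
Assume first that $T$ is invertible, and let $R=V'^HT^{-1}V$. After division by $\det T$, the two determinants become $\det(I+RY)$ and $\det(I+sR\Xi)$.

By unitary invariance we may take $R$ diagonal in the second one. Deleting the entries of $\Xi$ outside its leading $k\times k$ block $\Xi_k$ does not increase the expected logarithm. By Jensen's formula, it is then at least $\sum_{j\leq k}\log(s\sigma_j(R))+\E\log|\det\Xi_k|$. Gram--Schmidt orthogonalization shows that $|\det\Xi_k|^2$ is a product of gamma variables of shapes $j=1,\dots,k$, whose expected logarithms are at least $\log j-1$. Since $k!\geq t^ke^{-t}$, we obtain $2\,\E\log|\det\Xi_k|\geq k\log(t/e)-t$. Put $a=s\sqrt{t/e}$, and let $k$ be the number of $j$ with $a\sigma_j(R)>1$. Then
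$$\E\log|\det(I+sR\Xi)|\geq\sum_j\log^+(a\sigma_j(R))-t/2 .$$
On the other hand, the Weyl--Horn inequalities and $1+xy\leq\max(1,ax)(1+y/a)$ give
$$\log|\det(I+RY)|\leq\sum_j\log\big(1+\sigma_j(R)\sigma_j(Y)\big)\leq\sum_j\log^+(a\sigma_j(R))+\|Y\|_1/a .$$
This proves the claim for invertible $T$. The general case follows by approximation, since the expectation is upper semicontinuous in $T$ by Fatou's lemma.
\end{proof}

Let $G_z(\theta)$ be obtained from~\eqref{noise} by keeping only the pairs with $Q,Q'\in\Pz$ and replacing $2^{-d}$ by $2^{-\theta d}$.

\begin{Lemma}\label{compare}
If $\|P_Q\widehat VP_{Q'}\|\leq2\tau2^{-d/4}$ for all $Q,Q'\in\Pz$, then
$$\gamma(A-z,V)\leq\E\gamma\big(A-z,G_z(1/32)\big)+C\varepsilon\mu(z).$$
\end{Lemma}

\begin{proof}
Let $T(\xi)=\widehat{X-z}+\widehat E+\xi\widehat V$ for $|\xi|\leq1$. Write it as $(T_{ab}(\xi))_{a,b=1,2}$ with respect to $\mathcal R=\bigoplus_{Q\in\Pz}W_Q$ and $\mathcal R^\perp$. Both spaces split further according to $\Pz$, and only distant squares contribute to $\mathcal R^\perp$. The matrix $(I+B_Q)^{1/2}$ has spectral norm at most $\sqrt2$ on $W_Q^\perp$ and Frobenius norm at most $\sqrt{\mu_Q}$ on $W_Q$.

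The part of $T_{22}$ coming from $X-z$ is block diagonal. Its block for $Q$ differs from $(c_Q-z)I/\ell_Q$, where $c_Q$ is the center of $Q$, by at most $1$ in norm. As $Q$ is distant, the inverse of this block has norm at most $1$. By~\eqref{local2}, the rest of $T_{22}(\xi)$ has blocks of norm at most $4\tau_02^{-d/4}$. The norm $\max_Q\sum_{Q'}2^{d/8}\|M_{QQ'}\|$ on block matrices is submultiplicative, because $d$ satisfies the triangle inequality. In this norm the rest is at most $4\cdot10^4\tau_0<1/2$. The Neumann series shows that $T_{22}(\xi)$ is invertible for $|\xi|\leq1$, with
\begin{equation}\label{inverse}
\|(T_{22}(\xi)^{-1})_{QQ'}\|\leq2\cdot2^{-d/8}.
\end{equation}
From~\eqref{local2}, \eqref{whitney} and $\dim W_Q\leq\mu_Q$ we also get
\begin{equation}\label{mixed}
\|T_{12}(\xi)_{QQ'}\|_F\leq C2^{-d/4}\sqrt{\mu_Q},\qquad\|T_{21}(\xi)_{QQ'}\|_F\leq C2^{-d/4}\sqrt{\mu_{Q'}} .
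\end{equation}

Let $S=T_{11}-T_{12}T_{22}^{-1}T_{21}$, and extend $Y(\xi)=S(\xi)-S(0)$ by zero outside $\mathcal R$. The function $\log|\det T_{22}(\xi)|$ is harmonic on the closed disc. Therefore
\begin{equation}\label{reduced}
\big\langle\log|\det T(\xi)|\big\rangle_\xi=\big\langle\log|\det(T(0)+Y(\xi))|\big\rangle_\xi .
\end{equation}
Define
$$M_1=\begin{bmatrix}I&-T_{12}(0)T_{22}(0)^{-1}\end{bmatrix},\qquad M_2=\begin{bmatrix}I\\-T_{22}(\xi)^{-1}T_{21}(\xi)\end{bmatrix}.$$
Then $M_1T(0)M_2=S(0)$ and $M_1T(\xi)M_2=S(\xi)$, so $Y(\xi)=\xi M_1\widehat VM_2$ on $\mathcal R$. By~\eqref{sums}, \eqref{inverse} and~\eqref{mixed}, the $(Q,Q')$ blocks of $M_1$ and $M_2$ have Frobenius norms at most $C2^{-d/8}\sqrt{\mu_Q}$ and $C2^{-d/8}\sqrt{\mu_{Q'}}$, respectively. Multiply the three block matrices, spending half of the decay on the two intermediate sums. H\"older's inequality for the trace norm gives
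$$\|Y(\xi)_{QQ'}\|_1\leq C\tau2^{-d/16}\sqrt{\mu_Q\mu_{Q'}} .$$

Now replace the blocks of $Y(\xi)$ one at a time by those of $\widehat G_z(1/32)$. For this use Lemma~\ref{gauss} with
$$s=\varepsilon2^{-d/32}(\mu_Q\mu_{Q'})^{-1/4},\qquad t=\varepsilon2^{-d/32}(\mu_Q\mu_{Q'})^{1/2}.$$
Here $s\sqrt t=\varepsilon^{3/2}2^{-3d/64}$ and $\tau=\varepsilon^3$, so one replacement costs at most $C\varepsilon2^{-d/64}(\mu_Q+\mu_{Q'})$. By~\eqref{sums}, the right-hand side of~\eqref{reduced} is at most
$$\E\log|\det(T(0)+\widehat G_z(1/32))|+C\varepsilon\mu(z).$$
Subtracting $\log|\det T(0)|$ completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{step}]
Let $\psi(\theta)=\E\Phi((G_z(\theta))_z)$. For $\theta\geq1/64$, \eqref{sums} gives $\E\|\widehat G_z(\theta)\|_F^2\leq C\varepsilon^2\mu(z)$. Apply Lemma~\ref{bounds} with $Y_z'=0$ and $Y_z''=D_z^{-2}\widehat G_z(\theta)D_z^{-2}$. By~\eqref{integrals} and $\rho^{-2}\varepsilon^2=\varepsilon$,
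\begin{equation}\label{psilower}
\psi(\theta)\geq-C\beta\qquad(\theta\geq1/64).
\end{equation}

Next consider the holomorphic family $Y_z(\zeta)=2D_z^{-\zeta}\Delta D_z^{-\zeta}$, with $Y_z(0)=2\Delta$. For real $t$,
$$\widehat Y_z(1+\imath t)=2D_z^{-\imath t}\Delta_z^\circ D_z^{-\imath t},\qquad\widehat Y_z(-1+\imath t)=D_z^2\,\widehat Y_z(1+\imath t)\,D_z^2 .$$
The matrix $D_z^{-\imath t}$ is unitary and block diagonal. So~\eqref{delta} and Lemma~\ref{compare} give $\Phi(Y(1+\imath t))\geq\psi(1/32)-C\varepsilon$, while Lemma~\ref{bounds} gives $\Phi(Y(-1+\imath t))\geq-C\beta$. For each $z$, the function $\gamma(A-z,Y_z(\zeta))$ is subharmonic and bounded on $|\re\zeta|\leq1$. Apply~\eqref{strip} and integrate over $z$:
$$5\nu^2\geq\Phi(2\Delta)\geq\tfrac12\psi(1/32)-C\beta .$$
Thus $\psi(1/32)\leq C\beta$.

For complex $\theta$, the function $\E\gamma(A-z,G_z(\theta))$ is subharmonic. It depends only on $\re\theta$, because the Gaussian blocks are independent and circular. Hence it is convex in real $\theta$, and $\psi$ is concave. With~\eqref{psilower} this gives
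$$\psi(1)\leq63\,\psi(1/32)-62\,\psi(1/64)\leq C\beta .$$
Finally, $G-G_z(1)$ is circular and independent of $G_z(1)$, so $\E\Phi(G)\leq\psi(1)$. By~\eqref{constant} and Lemma~\ref{local}, $\E\dep(A+G)^2\leq C\beta$. The proposition follows from $\|A-X^+\|_F\leq\|G\|_F+\dep(A+G)$.
\end{proof}

We now drop the normalization $r=1$ and prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{main}]
(i) We follow the scheme of~\cite{LUC}, taking the changes of $\Lambda$ into account. In this part, constants $c_1,c_2,\dots$ may depend on $A$, $n$, $\delta$ and the limiting value of $f$. Let $Y_l$ and $\Lambda_l$ be the matrix and the index set after step~(1) of cycle $l$, and put $\Gamma_l=f(Y_{l+1})-f(Y_l)$.

The identity is always an admissible rotation. So each step increases the function it uses by at least $\delta\|R-I\|_F^2$. Since $f\geq f_{\Lambda_l}$, with equality at $Y_l$, each of the $n^2+1$ increases between $Y_l$ and $Y_{l+1}$ is at most $\Gamma_l$. The total length of these steps is thus at most $c_1\sqrt{\Gamma_l}$. The values $f(Y_l)$ increase to a limit $f_*\geq f(Z_0)$.

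Consider a rotation in step~(2), taken at $Z$, and any generator $K$ of its pivot pair. The function $g(\phi)=f_{\Lambda_l}(Ze^{\phi K})-\delta\|e^{\phi K}-I\|_F^2$ satisfies $|g''|\leq c_2$. Therefore
$$\Gamma_l\geq\max_\phi g(\phi)-g(0)\geq g'(0)^2/(2c_2).$$
Here $g'(0)$ is the derivative of $f_{\Lambda_l}$ at $Z$ along $ZK$. It is Lipschitz in $Z$, and $\|Z-Y_l\|_F\leq c_1\sqrt{\Gamma_l}$. The generators span the Lie algebra up to directions in which $f_{\Lambda_l}$ is constant. Hence $\|\grad f_{\Lambda_l}(Y_l)\|_F\leq c_3\sqrt{\Gamma_l}$.

The {\L}ojasiewicz inequality~\cite{Loj} says that a real analytic function $h$ satisfies $|h-h(x)|^\vartheta\leq c\|\grad h\|$ near any point $x$, for some $\vartheta\in(0,1)$ and $c>0$. The group $\G$ is a compact analytic manifold, and there are finitely many $f_\Lambda$. So one pair $\vartheta,c_4$ gives $|f_\Lambda-f_*|^\vartheta\leq c_4\|\grad f_\Lambda\|_F$ wherever $|f_\Lambda-f_*|$ is small enough. Put $e_l=f_*-f(Y_l)$. For large $l$ we get $e_l^\vartheta\leq c_5\sqrt{\Gamma_l}$. If $e_l=0$, the iterates no longer move. Otherwise, by concavity,
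$$\sqrt{\Gamma_l}\leq c_5\,\frac{e_l-e_{l+1}}{e_l^\vartheta}\leq\frac{c_5}{1-\vartheta}\big(e_l^{1-\vartheta}-e_{l+1}^{1-\vartheta}\big).$$
The right-hand side telescopes. So the sequence has finite length and a limit $Z_\infty$, and $f(Z_\infty)=f_*$.

Passing to the limit in step~(1) gives $f(Z_\infty R)\leq f(Z_\infty)+\delta\|R-I\|_F^2$ for every rotation $R$. If $f_\Lambda$ attains the maximum defining $f$ at $Z_\infty$, it follows that $f_\Lambda(Z_\infty e^{\phi K})\leq f_\Lambda(Z_\infty)+O(\phi^2)$ for every generator and both signs of $\phi$. Thus all these $f_\Lambda$ have zero gradient at $Z_\infty$. Near $Z_\infty$ the function $f$ is their maximum, so it is differentiable at $Z_\infty$ with zero gradient.

(ii) Let $r_k$ and $h_k$ be the values of $\|A-X\|_F$ and $h$ after $k$ passes through the loop. If the loop stops with $X=A$, continue the sequence $h_k$ and put $r_k=0$.

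L\'aszl\'o's bound~\cite{Laszlo} gives $r_0^2=\dep(A)^2\leq m\nu^2$. We recall a proof. Work in a Schur basis of $A$, and mark strictly upper and lower parts by subscripts $U$ and $L$. Corresponding rows and columns of the normal matrix $N$ have equal norms, so $\sum_{j,k}(k-j)|N_{jk}|^2=0$. Hence $\|N_U\|_F^2\leq(m-1)\|N_L\|_F^2$. As $N_L=-\Delta_L$, we get $\dep(A)\leq\|\Delta_U\|_F+\sqrt{m-1}\,\|\Delta_L\|_F\leq\sqrt m\,\nu$.

Let $C_1\geq1$ be the constant of Proposition~\ref{step}, and let $C_2=(2C_1)^{28}$. We show by induction that $\E r_k^2\leq\max(h_k,C_2)\nu^2$. If $h_k\leq C_2$, the inductive step follows from $r_{k+1}\leq r_k$. Otherwise the proposition, applied conditionally on the current $X$, gives
$$\E r_{k+1}^2\leq C_1\big(h_k^{13/14}+h_k^{6/7}\big)\nu^2\leq2C_1h_k^{26/28}\nu^2\leq h_{k+1}\nu^2 .$$
So the loop ends with $\E\|A-X\|_F^2\leq C_2\nu^2$. By Theorem~\ref{restore}, step~(3) gives $\E\|A-X_\Lambda(Z)\|_F^2\leq10C_2\nu^2$. In both cases $\nu\leq\min\off$. The general case now follows from~\eqref{pyth} and~(i), and the diagonal case from Theorem~\ref{pair} and~(i).

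(iii) There are $O(\log\log m)$ passes. In each, work in an eigenbasis of $X$ and compute one singular value decomposition of $E$. At level $k$, only $q_k\leq\min(m,\tau_0^{-2}4^{-k}m)$ singular values exceed $\tau_02^k\ell_0$. Each $B_Q$ of this level has the form $M_QM_Q^H$, where the $M_Q$ are disjoint row blocks of one $m\times2q_k$ matrix. All $V_Q$ and $\mu_Q$ of the level therefore cost $O(mq_k^2+m^2)$ operations, and only $O(\log m)$ levels occur. Moreover, $\sum_Q\dim W_Q\leq\ell_0^{-2}\sum_Q\ell_Q^2\mu_Q\leq Cm$. Thus $G$ is a product of three matrices with dimensions $O(m)$, and one pass costs $O(m^3)$. The construction in Lemma~\ref{schur} and the assignment problem, solved by the Hungarian method, also cost $O(m^3)$.
\end{proof}

\begin{Remark}
The unpenalized algorithm of~\cite{B} never decreases $f_\emptyset$. If it is started from the output of Algorithm~\ref{start} in the diagonal case, all its iterates and accumulation points have off-norm at most $\off(Z_0)$. They therefore inherit the bound in Theorem~\ref{main}(ii). We do not claim that its iterates converge.
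\end{Remark}

\section{Examples}\label{sec:ex}

The first example shows why the objective function has to be enlarged.

\begin{Example}\label{ex1}
Let $A=F$. This matrix is normal and per-Hermitian, so $\nu_\St(A)=0$. It commutes with $\G$, so $f_\emptyset\equiv0$. Every solution of~\eqref{diagproblem} gives $X_\emptyset(Z)=0$, at distance $\sqrt m$ from $A$. By continuity, a gap between the two problems persists in a neighborhood of $F$ in $\St$. In contrast, $X_\Lambda(Z)=A$ for $\Lambda=\{1,\dots,n\}$. The Hamiltonian counterpart is $J$, whose failure to be diagonalizable by $\G$ is noted in~\cite{BFS}.
\end{Example}

The second example shows that stationarity alone gives no constant-factor bound.

\begin{Example}\label{ex2}
Let $n=2k$, let $\mathbf1\in\mathbb R^k$ be the vector of ones, and put
$$A_0=\begin{bmatrix}I_k&\frac12\mathbf1\mathbf1^T\\-\frac12\mathbf1\mathbf1^T&-I_k\end{bmatrix},\qquad A=A_0\oplus F_nA_0^HF_n\in\St .$$
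Every $2\times2$ principal submatrix of $A$ is diagonal or unitarily similar to $\left[\begin{smallmatrix}1&1/2\\-1/2&-1\end{smallmatrix}\right]$. The numerical range of the latter is an ellipse with semiaxes $1$ and $1/2$, and all diagonal entries of $A$ are $\pm1$. So no rotation increases $f_\emptyset$. In the diagonal case, $Z=I$ is therefore a stationary point, and $\off(I)=k$.

On the other hand, $A_0$ is unitarily similar to the direct sum of $\left[\begin{smallmatrix}1&k/2\\-k/2&-1\end{smallmatrix}\right]$ and a diagonal matrix. Diagonalizing the skew-Hermitian part of this block gives a unitary $U$ for which $U^HA_0U$ has squared off-diagonal norm at most $2$. Then $U\oplus F_nUF_n\in\G$ has $\off\leq2$. The stationary point $I$ thus misses the optimum by a factor of at least $n/4$. Some choice of the starting matrix is therefore necessary in Theorem~\ref{main}(ii).
\end{Example}

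\end{document}
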